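\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\def\bE{{\mathbb E}}\def\bV{{\mathbb V}}\def\bR{{\mathbb R}}\def\bI{{\mathbb I}}
\def\sD{{\mathcal D}}\def\sG{{\mathcal G}}\def\sS{{\mathcal S}}\def\sN{{\mathcal N}}
\def\wt{\widetilde}

\title{\textbf{Moment Propagation of Arbitrary Order:\\ Sharp Rates for Many Blocks and Growing Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment propagation approximates a posterior distribution by averaging full conditional moments and matching them within tractable families. Its existing theory gives a covariance error of $O_p(n^{-3/2})$ for two parameter blocks of fixed dimension. We show that, for smooth posteriors and suitable families, matching moments up to order $m$ gives an error of order $(d/n)^m$ whenever the dimension $d$ is at most a small multiple of the sample size $n$. The bound applies to the mean, to the covariance in trace norm, and to smooth expectations. In particular, the original two-block algorithm with Gaussian families has error $O_p(n^{-2})$. With three blocks the mean-field algorithm can be wrong at leading order, but retaining moments across blocks restores the full rate for any number of blocks. For an explicit family we prove existence and local uniqueness of the fixed point, and geometric convergence to it. A matching lower bound shows that the rate is sharp in both $d$ and $n$.
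\end{abstract}

\noindent\textbf{Keywords:} Approximate Bayesian inference, cumulants, moment closure, moment propagation.

\section{Introduction}

Posterior means and covariances are the usual summaries of a Bayesian analysis, and outside a few conjugate models they have to be approximated. Markov chain Monte Carlo can do this to any accuracy, but its cost has encouraged deterministic alternatives. Among these, mean-field variational Bayes is valued for its simple blockwise updates \citep{Blei}. Its weakness is that the reported variances tend to be too small, even in large samples \citep{WT}.

Several deterministic methods do better. Write $n$ for the sample size and $d$ for the number of parameters. In fixed dimension, expectation propagation has mean and variance errors of order $n^{-2}$ \citep{DB}. Gaussian variational inference attains the same order, with bounds that extend to $d^2\ll n$ \citep{KR}. Higher orders can be reached through Laplace expansions \citep{TK}. The strongest result of this kind that we know of is due to \citet{KK}. For any fixed $m$, they approximate smooth posterior expectations with error $O(d^{m+1}/n^m)$, with extra logarithmic factors when $d\le\log n$. They also show that the terms of their expansion are bounded by successive powers of $d/n$.

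Moment propagation (MP), introduced by \citet{OYDL}, keeps the blockwise form of variational Bayes. It averages the full conditional moments of each block over an approximation to the other blocks, and matches the result within a chosen family. Theorem~3 of that paper concerns mean-field moment propagation (MFMP) with two blocks of fixed dimension. It states that the marginal covariances are accurate to $O_p(n^{-3/2})$, assuming that a solution exists and that its covariance is of order $n^{-1}$. The authors leave open the questions of convergence, rates and accuracy beyond conjugate two-block models, and we are not aware of later progress on them.

We address these questions through four contributions. First, we prove that matching moments up to order $m$ gives error $O\{(d/n)^m\}$ for all $d\le cn$, without conjugacy or log-concavity. For $m=2$ this improves the rate of the original algorithm from $n^{-3/2}$ to $n^{-2}$. For every $m$, it is smaller by a factor of $d$ than the Laplace bound quoted above. Second, we cover any number of blocks. MFMP itself can fail with three blocks, so we analyse an extension that coincides with it for two. Third, we prove that fixed points exist and that a logarithmic number of sweeps suffices. Fourth, we prove a matching lower bound.

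The reason for the rate is that the posterior cumulant of order $j$ has size $(d/n)^{j-1}$, so the first unmatched cumulant has size $(d/n)^m$. A sweep of updates contracts errors in the matched moments, which prevents this discrepancy from accumulating. The exponent has a precedent in chemical kinetics, where \citet{Grima} used the system-size expansion to find that neglecting cumulants above order $m$ gives errors of order $\Omega^{-m}$ in the volume $\Omega$. Our dimension-free derivative bounds adapt the synchronous coupling method of \citet{MG}. We also use the classical description of a Gaussian Gibbs sweep as a product of projections \citep{Amit,RS}.

Section~\ref{sec:mfmp} recalls MFMP and shows how it fails with three blocks. Section~\ref{sec:jmp} presents the algorithms and their error bounds. Section~\ref{sec:ex} contains examples, including the lower bound, and Section~\ref{sec:con} discusses limitations. The Supplementary Material contains the proofs.

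\section{Mean-field moment propagation}\label{sec:mfmp}

Let $\sD$ be the data, and split $\theta\in\bR^d$ into blocks $\theta_1,\ldots,\theta_K$, where $K\ge2$. Write $\theta_{-k}$ for all blocks other than the $k$-th, $\pi(\theta)=p(\theta|\sD)$ for the posterior, and
$$
P_kg=\bE\{g(\theta)\,|\,\sD,\theta_{-k}\}.
$$
Where the usual formula for the full conditional is undefined, we fix an arbitrary version. An MFMP solution is a collection of densities $q_1,\ldots,q_K$ from chosen families such that
$$
\int g\,dq_k=\int P_kg\,\prod_{j\ne k}dq_j,\qquad k=1,\ldots,K.
$$
Here $g$ ranges over the polynomials in $\theta_k$ of degree at most two, and any further statistics chosen by the user.

\subsection{Variance errors with three blocks}

The product measure omits the covariances among the conditioning blocks, and this matters at leading order. Suppose that $\pi=N\{0,(nH)^{-1}\}$, with three scalar blocks and $H_{kk}=1$. For any choice of families, the law of total variance shows that $v_k=n\bV_{q_k}(\theta_k)$ satisfies
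\begin{equation}\label{eq:three}
v_k=1+\sum_{j\ne k}H_{kj}^2v_j .
\end{equation}

\begin{Proposition}\label{prop:three}
If $H_{12}=H_{23}=b$ and $H_{13}=0$, with $0<b^2<1/2$, then for every $n$
$$
\bV_{q_2}(\theta_2)/\bV_\pi(\theta_2)=(1-4b^4)/(1-2b^4),
$$
which can be any number in $(0,1)$. If all off-diagonal entries of $H$ equal $b\in[2^{-1/2},1)$, then MFMP has no solution.
\end{Proposition}

Both matrices are positive definite. In the first case \eqref{eq:three} gives $v_2=(1+2b^2)/(1-2b^4)$, while $(H^{-1})_{22}=1/(1-2b^2)$. In the second, summing \eqref{eq:three} gives $(1-2b^2)\sum_kv_k=3$, which is impossible. A general result for $K\ge3$ therefore requires a change to the algorithm.

\section{Joint moment propagation}\label{sec:jmp}

\subsection{The algorithm}

Fix an order $m\ge2$ and an initial approximation $r^{(0)}$. For $t=1,2,\ldots$, with $k$ cycling through $1,\ldots,K$, joint moment propagation (JMP) performs two steps.
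\begin{enumerate}
\item Choose $q^{(t)}(\theta_{-k})$ from a tractable family so that all moments of $\theta_{-k}$ up to order $m$ agree with those under $r^{(t-1)}$. Other statistics may be matched as well.
\item Set $r^{(t)}(\theta)=p(\theta_k|\sD,\theta_{-k})\,q^{(t)}(\theta_{-k})$.
\end{enumerate}
Only the matched moments of $r^{(t)}$ are needed, and these are averages of full conditional moments. When $K=2$ the vector $\theta_{-k}$ is a single block, so \emph{JMP is exactly MFMP}. A \emph{fixed point} is a run with $q^{(t+K)}=q^{(t)}$ for all $t\ge1$. We allow $q^{(t)}$ to be a signed measure of total mass one.

\subsection{Assumptions}

For a tensor $T$ of order $j$, let $\|T\|$ be the supremum of $|T[v_1,\ldots,v_j]|$ over unit vectors. Its dual is the nuclear norm $\|\cdot\|_*$, which is the Euclidean norm $|\cdot|$ for vectors and the trace norm for matrices. Write $M_j(q)=\int\theta^{\otimes j}dq$ for the moment tensors of $q$ and $\kappa_j(q)$ for its cumulant tensors. We identify $\theta_{-k}$ with the vector in $\bR^d$ whose $k$-th block is zero.

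Write $\pi\propto e^{-nf}$, where $f$ may depend on $n$ and $\sD$, and $f=+\infty$ outside the parameter space. For the analysis we place the origin at the posterior mode and set $f(0)=0$. Fix an integer $L$ with $m<L\le2m$; the main case is $L=2m$. The following conditions involve a constant $\lambda\ge1$.
\begin{itemize}
\item[(A1)] On $\{|\theta|<1/\lambda\}$, $f$ is of class $C^{L+1}$ and $\|\nabla^jf\|\le\lambda$ for $2\le j\le L+1$.
\item[(A2)] $f(\theta)\ge\lambda^{-1}\log(1+|\theta|^2)$ for all $\theta$.
\item[(A3)] The functions $\omega_k=1+P_k|\theta|^m$ satisfy $\omega_k\le\lambda(1+|\theta_{-k}|)^\lambda$.
\end{itemize}
Condition (A1) is local. Condition (A2) makes the mode nondegenerate and well separated, while permitting secondary modes and polynomial tails. These two conditions are similar to those of \citet{KK}, whose growth condition is somewhat weaker. Condition (A3) is used only to verify that particular families are admissible.

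Put $h=d/n$, and define the scale of a measure by
$$
s(q)=\max\Big\{\sqrt h,\ \max_{1\le j\le m}\|M_j(q)\|_*^{1/j}\Big\}.
$$
Let $q$ be a signed measure on $\theta_{-k}$ with total mass one and finite absolute moments of order $L$. We call $q$ \emph{regular}, with constant $R\ge1$, if the following hold with $s=s(q)$. Here $\delta>0$ is the radius given by Lemma~\ref{lem:loc}, which depends only on $\lambda$.
\begin{itemize}
\item[(Q1)] $|\int\phi\,dq|\le Rs^L$ for every $\phi\in C^L$ with $\|\nabla^L\phi\|\le1$ and $\nabla^i\phi(0)=0$ for $0\le i<L$.
\item[(Q2)] $\int\{n^{-L/2}+\omega_k\bI(|\theta|>\delta)\}\,d|q|\le Rs^L$.
\item[(Q3)] $\|\kappa_j(q)\|_*\le Rs^L$ for $m<j<L$.
\end{itemize}
A family, or a run of JMP, is regular if each of its members $q$ with $s(q)\le1/R$ is regular. For probability measures, (Q1) and (Q2) both follow from the single moment bound
\begin{equation}\label{eq:suff}
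\int|\theta|^L\omega_k\,dq=O(s^L).
\end{equation}
For $m=2$ and $L=4$, condition (Q3) asks that the third central moments be $O(s^4)$.

\subsection{Accuracy}

Let $\sG$ be the class of measurable $g$ with $|g|\le1+|\theta|^m$ that are $C^L$ on $\{|\theta|<1/\lambda\}$ and satisfy $\|\nabla^ig\|\le1$ there for $0\le i\le L$. Our main result is nonasymptotic and applies to every iterate.

\begin{Theorem}\label{th:main}
Assume (A1) and (A2). There are $s_0,C>0$ and $\rho\in(0,1)$, depending only on $(\lambda,m,K,R)$, such that every regular run of JMP with $s(q^{(1)})\le s_0$ satisfies
$$
\sup_{g\in\sG}\Big|\int g\,dr^{(t)}-\int g\,d\pi\Big|\le C\big\{\rho^t+(d/n)^{L/2}\big\},\qquad t\ge1 .
$$
The same bound holds for $\|M_j(r^{(t)})-M_j(\pi)\|_*$, $1\le j\le m$, and for $\|\bV_{r^{(t)}}(\theta)-\bV_\pi(\theta)\|_*$.
\end{Theorem}

The condition $s(q^{(1)})\le s_0$ says that $d\le s_0^2n$ and that the initial moments lie in a neighbourhood of fixed size. We call a fixed point \emph{local} if it satisfies this condition. Letting $t\to\infty$, every regular local fixed point with $L=2m$ obeys
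\begin{equation}\label{eq:rate}
|\bE_r(\theta)-\bE_\pi(\theta)|+\|\bV_r(\theta)-\bV_\pi(\theta)\|_*\le C(d/n)^m .
\end{equation}
The iterates reach this accuracy after $O\{\log(n/d)\}$ sweeps. The bound includes the covariances between blocks. Since $\bV_\pi(\theta)\succeq cI/n$ by Lemma~\ref{lem:post}, the variance of every linear combination of $\theta$ has vanishing relative error when $d=o(n^{1-1/m})$.

In the setting of \citet{OYDL}, \eqref{eq:rate} gives the following.

\begin{Corollary}\label{cor}
Let $K=2$, $L=2m$, and let $d$, $\lambda$ and $R$ be fixed. Suppose that, with probability tending to one, (A1) and (A2) hold and $(q_1,q_2)$ is an MFMP solution from regular families that matches moments up to order $m$. If $s(q_2)\to0$ in probability, then
$$
\|\bV_{q_k}(\theta_k)-\bV(\theta_k|\sD)\|=O_p(n^{-m}),\qquad k=1,2 .
$$
\end{Corollary}

The earlier rate $n^{-3/2}$ is what Theorem~\ref{th:main} gives for $m=2$ and $L=3$, where (Q3) is empty. The hypotheses of the two papers are not formally nested, since \citet{OYDL} assume smoothness of the conditional moments and we assume smoothness of the log posterior.

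\subsection{Regular families and their fixed points}

A regular family exists for every $m$ and $d$. Given $M_1,\ldots,M_m$, compute the cumulants $\kappa_1,\ldots,\kappa_m$, and define symmetric tensors $G_j$ by
$$
\exp\Big\{\sum_{j=2}^m\frac{\langle\kappa_j,v^{\otimes j}\rangle}{j!}-\frac{|v|^2}{2n}\Big\}=\sum_{j\ge0}\frac{\langle G_j,v^{\otimes j}\rangle}{j!}.
$$
With $\gamma$ the $N(\kappa_1,I/n)$ density, set
\begin{equation}\label{eq:gc}
q=\sum_{j=0}^{2m-1}\frac{(-1)^j}{j!}\langle G_j,\nabla^j\gamma\rangle .
\end{equation}
This is a Gram--Charlier series \citep{McC}, that is, a product Gaussian density times a polynomial. Its moment generating function shows that it has the prescribed moments and that $\kappa_j(q)=0$ for $m<j<2m$.

\begin{Theorem}\label{th:fam}
Assume (A1)--(A3) with $L=2m$. The following hold when $s_0$ and then $d/n$ are small enough in terms of $(\lambda,m,K)$, with $R$ depending only on $(\lambda,m)$.
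\begin{itemize}
\item[(a)] The family \eqref{eq:gc} is regular. With this family JMP has exactly one local fixed point, and the matched moments of every run with $s(q^{(1)})\le s_0$ converge geometrically to those of the fixed point.
\item[(b)] For $m=2$ the family of Gaussian distributions, possibly singular, is regular. It has a local fixed point if the first two full conditional moments are continuous.
\item[(c)] For fixed $d$ and all large $n$, there is a local fixed point consisting of regular probability densities with $\kappa_j=0$ for $m<j<2m$.
\end{itemize}
\end{Theorem}

\subsection{Averaged updates for many blocks}

The constants above depend on $K$. This dependence can be removed by averaging the block updates. In \emph{averaged JMP}, $q^{(t)}$ is the measure \eqref{eq:gc} on all of $\bR^d$ with the moments of $r^{(t-1)}$, and
$$
r^{(t)}(\theta)=\frac1K\sum_{k=1}^Kp(\theta_k|\sD,\theta_{-k})\,q^{(t)}(\theta_{-k}).
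$$

\begin{Theorem}\label{th:avg}
Assume (A1) for derivatives up to order $2m+3$, together with (A2) and (A3). There are $c,C>0$, depending only on $(\lambda,m)$, such that for every partition of $\theta$ and every start with $s(r^{(0)})\le c$, the matched moments of averaged JMP converge and
$$
\max_{1\le j\le m}\|M_j(r^{(t)})-M_j(\pi)\|_*\le C\big\{(1-c/K)^t+(d/n)^m\big\}.
$$
\end{Theorem}

One may take $K=d$. Every full conditional is then univariate, which is convenient in non-conjugate models.

\section{Examples}\label{sec:ex}

\subsection{Linear regression with independent priors}

Let $y\sim N(X\beta,\sigma^2I)$ with a fixed number of predictors, a standard Gaussian prior on $\beta$, and an independent inverse-gamma prior on $\sigma^2$. Suppose that $X^TX/n$ and the maximum likelihood estimates $(\widehat\beta,\widehat\sigma^2)$ converge in probability, with $X^TX/n$ and $\widehat\sigma^2$ having positive definite limits. Before centring,
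$$
f=\tfrac12\log\sigma^2+\frac{\widehat\sigma^2+|X(\beta-\widehat\beta)|^2/n}{2\sigma^2}-\frac1n\log p(\beta,\sigma^2).
$$
The sum of the first two terms has a unique nondegenerate minimum, diverges as $\sigma^2\to0$, and grows at least logarithmically at infinity. The prior is smooth and bounded. Hence (A1) and (A2) hold with probability tending to one. The full conditionals are Gaussian and inverse-gamma, and they satisfy (A3).

An inverse-gamma law with mean $\mu$ and large shape $a$ has variance $\mu^2/(a-2)$, third cumulant $4\mu^3/\{(a-2)(a-3)\}$, and $j$-th absolute central moment $O(\mu^ja^{-j/2})$. It therefore satisfies \eqref{eq:suff} and (Q3) with $m=2$ and $L=4$. By Corollary~\ref{cor}, any Gaussian and inverse-gamma MFMP solution with consistent mean and vanishing variance has covariance error $O_p(n^{-2})$.

\subsection{A model attaining the bound}

Let $d\ge m+3$ and $p=\lfloor d/(m+3)\rfloor$. Take two blocks $\theta_1=(a_1,\ldots,a_m,v)$ and $\theta_2=(y_1,y_2)$, with each listed component in $\bR^p$. Any remaining coordinates are independent $N(0,1/n)$ variables appended to $\theta_1$. For a tensor $T$ of order $m+1$, put $\tau=T[a_1,\ldots,a_m,\cdot\,]\in\bR^p$, and define $\pi^\pm$ through
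\begin{equation}\label{eq:model}
2f^\pm=\sum_{i=1}^m|a_i|^2+|v\mp\tau|^2+|y_1-v-\tau|^2+|y_2-v+\tau|^2 .
\end{equation}
These are flat-prior posteriors for Gaussian models with a polynomial mean, given $n$ observations that average to zero.

\begin{Theorem}\label{th:low}
Let $L=2m$. There is a choice of $T$ such that $\pi^\pm$ satisfy (A1)--(A3) for all $n\ge d$, with $\lambda$ depending only on $m$, and such that the following hold for $d/n\le c$, where $c=c(m,R)>0$.
\begin{itemize}
\item[(a)] Every regular local fixed point $(q_1,q_2)$ for $\pi^+$ with $\kappa_{m+1}(q_1)=0$ satisfies
$$
\|\bV_{q_2}(\theta_2)-\bV_{\pi^+}(\theta_2)\|_*\ge c\,(d/n)^m .
$$
\item[(b)] Use any family for $\theta_1$ whose members with $s(q)\le1$ satisfy
$$
\|M_{m+1}(q)-M_{m+1}(q')\|_*\le R\max_{j\le m}\|M_j(q)-M_j(q')\|_* .
$$
Then any fixed points $(q_1^\pm,q_2^\pm)$ for $\pi^\pm$ satisfy
$$
\max_{\pm}\ \max_{k=1,2}\ \max_{j\le m}\|M_j(q^\pm_k)-M_j(\pi^\pm_k)\|_*\ge c\,(d/n)^m,
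$$
where $\pi_k^\pm$ is the marginal posterior of $\theta_k$.
\end{itemize}
\end{Theorem}

Part (a) applies to all the fixed points in Theorem~\ref{th:fam}, so \eqref{eq:rate} is sharp. Part (b) shows that no fixed family with a Lipschitz closure can give a uniformly better rate for the matched moments.

\section{Conclusion}\label{sec:con}

Moment propagation of order $m$ has sharp error rate $(d/n)^m$ for $d\le cn$. For two blocks this is a property of the original algorithm. For more blocks it holds once moments across blocks are retained, and it can fail if they are not.

The results have several limitations. They concern runs started in a fixed neighbourhood of the mode, they assume that the propagated moments are computed exactly, and their constants are not uniform in $m$. For $m\ge3$ and growing $d$, our explicit family consists of signed measures. Finally, the covariance rate is sharp in trace norm, and a smaller power of $d$ may hold in operator norm.

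\begin{thebibliography}{99}
\bibitem[Amit(1991)]{Amit} Amit, Y. (1991). On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions. \emph{J. Multivariate Anal.} 38, 82--99.
\bibitem[Blei et al.(2017)]{Blei} Blei, D. M., Kucukelbir, A. and McAuliffe, J. D. (2017). Variational inference: a review for statisticians. \emph{J. Amer. Statist. Assoc.} 112, 859--877.
\bibitem[Dehaene and Barthelm\'e(2015)]{DB} Dehaene, G. and Barthelm\'e, S. (2015). Bounding errors of expectation-propagation. \emph{NeurIPS}. arXiv:1601.02387.
\bibitem[Grima(2012)]{Grima} Grima, R. (2012). A study of the accuracy of moment-closure approximations for stochastic chemical kinetics. \emph{J. Chem. Phys.} 136, 154105.
\bibitem[Kahane(1985)]{Kahane} Kahane, J.-P. (1985). \emph{Some Random Series of Functions}, 2nd ed. Cambridge University Press.
\bibitem[Katsevich and Katsevich(2026)]{KK} Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.
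\bibitem[Katsevich and Rigollet(2024)]{KR} Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. \emph{Ann. Statist.} 52. arXiv:2301.02168.
\bibitem[Mackey and Gorham(2016)]{MG} Mackey, L. and Gorham, J. (2016). Multivariate Stein factors for a class of strongly log-concave distributions. \emph{Electron. Commun. Probab.} 21. arXiv:1512.07392.
\bibitem[McCullagh(1987)]{McC} McCullagh, P. (1987). \emph{Tensor Methods in Statistics}. Chapman and Hall.
\bibitem[Ormerod et al.(2022)]{OYDL} Ormerod, J. T., Yu, W., Davoudabadi, M. J. and Li, Y. (2022). Moment propagation. arXiv:2211.11675.
\bibitem[Roberts and Sahu(1997)]{RS} Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. \emph{J. R. Stat. Soc. B} 59, 291--317.
\bibitem[Tierney and Kadane(1986)]{TK} Tierney, L. and Kadane, J. B. (1986). Accurate approximations for posterior moments and marginal densities. \emph{J. Amer. Statist. Assoc.} 81, 82--86.
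\bibitem[Wang and Titterington(2005)]{WT} Wang, B. and Titterington, D. M. (2005). Inadequacy of interval estimates corresponding to variational Bayesian approximations. \emph{AISTATS}.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large Supplementary Material}\end{center}

\noindent
The constants $c,C>0$ may change from line to line. They depend only on $(\lambda,m,K,R)$, and in Sections~\ref{sec:avgproof} and~\ref{sec:lemmas} only on $(\lambda,m)$. We take $h$ below a small constant. Since $d\ge1$, this makes $n$ large, and $n^ae^{-cn}\le C_ah^{2m}$ for each fixed $a$.

\section{Moment results}

The unit ball of $\|\cdot\|_*$ is the convex hull of the products $v_1\otimes\cdots\otimes v_j$ of unit vectors. Hence this norm is invariant under permutations of indices, and for $M$ of order $j$
$$
\|M\otimes M'\|_*\le\|M\|_*\|M'\|_*,\qquad \|A^{\otimes j}M\|_*\le\|A\|^j\|M\|_*,\qquad \|M\|_F\le\|M\|_*\le d^{j-1}\|M\|.
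$$
The last bound follows by expanding $j-1$ indices in the standard basis. For symmetric $M$, the dual definition of $\|M\|_*$ may be restricted to symmetric test tensors.

Let $q$ and $q'$ be regular, with scales at most $s\le1$, and put $\eta=\max_{j\le m}\|M_j(q)-M_j(q')\|_*$. Then
\begin{equation}\label{eq:mom}
\|M_i(q)\|_*\le Cs^i\quad(i<L),\qquad\|M_i(q)-M_i(q')\|_*\le C(s\eta+s^L)\quad(m<i<L).
\end{equation}
To see this, recall that $M_i$ is a sum, over the partitions of $\{1,\ldots,i\}$, of tensor products of cumulants, and that cumulants have a similar expansion in moments \citep{McC}. The second expansion gives $\|\kappa_j\|_*\le Cs^j$ for $j\le m$, and (Q3) gives the same for $m<j<L$. This proves the first bound.

For the second bound, a partition with a part larger than $m$ contributes $O(s^L)$ by (Q3). Every other partition has at least two parts. Its contribution is a linear combination of products of at least two of $M_1,\ldots,M_m$, each of norm at most $s$. Replacing the factors one at a time gives $Cs\eta$. The term $s^L$ is absent if both measures have $\kappa_j=0$ for $m<j<L$.

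\section{Proofs of Theorems \ref{th:main} to \ref{th:low}}

\subsection*{Notation}

The lemmas used below are proved in Section~\ref{sec:lemmas}, independently of the theorems. The cutoff $\chi$, the convex extension $\wt f$, and the associated $\wt\pi$ and $\wt P_k$ are those of Lemma~\ref{lem:loc}.

Let $H=\nabla^2f(0)$. Conditions (A1) and (A2) give $\nabla f(0)=0$ and $2\lambda^{-1}I\preceq H\preceq\lambda I$. Write $|v|_H=|H^{1/2}v|$ and $\|M\|_H=\|(H^{1/2})^{\otimes j}M\|_*$. The latter is equivalent to $\|M\|_*$ up to a factor $\lambda^{j/2}$. Let $A_k$ be the linear map that replaces $\theta_k$ by $-H_{kk}^{-1}H_{k,-k}\theta_{-k}$ and leaves the other blocks unchanged. It is the $H$-orthogonal projection onto $\{v:(Hv)_k=0\}$.

The product $A=A_K\cdots A_1$ satisfies
\begin{equation}\label{eq:sweep}
|Av|_H\le\rho_0|v|_H,\qquad\rho_0^2=1-(\lambda K)^{-2}.
\end{equation}
Indeed, put $v^0=v$, $v^k=A_kv^{k-1}$, and $\Delta=|v|_H^2-|Av|_H^2=\sum_k|v^k-v^{k-1}|_H^2$. Since $(Hv^k)_k=0$, we have $|(Hv)_k|^2\le\lambda|v-v^k|_H^2\le\lambda K\Delta$. Thus $|v|_H^2\le\lambda|Hv|^2\le\lambda^2K^2\Delta$.

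Finally, let $\sS(w)$ be the compact convex set of tuples $(M_1,\ldots,M_m)$ of symmetric tensors with $\|M_j\|_H\le w^j$ for all $j$.

\subsection{Proof of Theorem \ref{th:main}}

\paragraph{Step 1: one update.}
Let $q$ be a regular measure on $\theta_{-k}$ with $s=s(q)\le1$, and let $r=p(\theta_k|\sD,\theta_{-k})q$. For $g\in\sG$ put $u=\wt P_k(\chi g)$. By Lemmas~\ref{lem:loc} and~\ref{lem:taylor},
\begin{equation}\label{eq:dec}
P_kg=\sum_{i=0}^{L-1}\frac{\langle\nabla^iu(0),\theta^{\otimes i}\rangle}{i!}+\phi+\psi .
\end{equation}
Here $\|\nabla^iu(0)\|\le C$, the function $\phi$ is the Taylor remainder of $u$ and has $\|\nabla^L\phi\|\le C$, and $|\psi|\le C\{e^{-cn}+\omega_k\bI(|\theta_{-k}|>\delta)\}$. Conditions (Q1) and (Q2) give $|\int(\phi+\psi)\,dq|\le Cs^L$.

Now take $g=\langle T,\theta^{\otimes j}\rangle$, with $T$ symmetric, $\|T\|\le1$ and $1\le j\le m$, so that $g/j!\in\sG$. Let $B_{ji}$ be the adjoint of the linear map $T\mapsto\nabla^iu(0)/i!$. By duality,
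\begin{equation}\label{eq:one}
M_j(r)=\sum_{i=0}^{L-1}B_{ji}M_i(q)+E_j(q),\qquad\|E_j(q)\|_*\le Cs^L .
\end{equation}
Lemma~\ref{lem:taylor} bounds these operators, between nuclear norms, by
\begin{equation}\label{eq:B}
\|B_{ji}\|\le Ch^{(j-i)_+/2},\qquad\|B_{jj}-A_k^{\otimes j}\|\le C\sqrt h .
\end{equation}
By Lemma~\ref{lem:post}, all of this also applies when $q$ is the marginal posterior of $\theta_{-k}$. In that case $r=\pi$ and $s\le C\sqrt h$.

\paragraph{Step 2: the scale decreases to order $\sqrt h$.}
We may take $r^{(0)}=q^{(1)}$ without changing the run. For $j\le m$, the tensor $M_j(q^{(t)})$ is obtained from $M_j(r^{(t-1)})$ by zeroing block $k$. This does not increase its nuclear norm and does not alter its image under $A_k^{\otimes j}$. If $s=s(r^{(t-1)})\le1/R$, then \eqref{eq:mom}, \eqref{eq:one} and \eqref{eq:B} give
$$
\|M_j(r^{(t)})-A_k^{\otimes j}M_j(r^{(t-1)})\|_*\le C(\sqrt h\,s^{j-1}+s^{j+1}).
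$$
In particular, one update increases the scale by at most a constant factor.

Suppose that a sweep starts in $\sS(w)$, where $\sqrt h\le w\le w_0$ and $w_0$ is a small constant. All scales during the sweep are then at most $Cw\le1/R$. Composing the $K$ updates and using \eqref{eq:sweep}, the moments at the end of the sweep satisfy
$$
\|M_j\|_H\le w^j\{\rho_0^j+C(\sqrt h/w+w)\}.
$$
Fix $\rho_1\in(\rho_0,1)$. For $\Lambda$ large and $w_0$ small, it follows that
\begin{equation}\label{eq:inv}
\text{a sweep maps $\sS(w)$ into $\sS(\rho_1w)$ whenever }\Lambda\sqrt h\le w\le w_0 .
\end{equation}
Take $s_0\le w_0/\max(\sqrt\lambda,\Lambda)$. The run then starts in $\sS(w_0)$, and $\Lambda\sqrt h\le w_0$. After $l$ sweeps it lies in $\sS(w_l)$, where $w_l=\max(\rho_1^lw_0,\Lambda\sqrt h)$.

\paragraph{Step 3: the error contracts.}
Let $D_j^t=M_j(r^{(t)})-M_j(\pi)$ and $\eta_t=\max_{j\le m}\|D^t_j\|_*$. Subtract \eqref{eq:one} for the posterior from \eqref{eq:one} for $q^{(t)}$. The terms with $i=0$ cancel. Use \eqref{eq:B} for $1\le i\le j$, and \eqref{eq:mom} for $i>m$. For $lK<t\le(l+1)K$ this gives
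$$
\|D_j^t-A_k^{\otimes j}D_j^{t-1}\|_*\le C\sum_{j<i\le m}\|D_i^{t-1}\|_*+C(w_l\eta_{t-1}+w_l^L).
$$
Hence $\eta_t\le C(\eta_{lK}+w_l^L)$ during the sweep. The sum involves only orders above $j$, so composing the $K$ updates yields
$$
\|D_j^{(l+1)K}\|_H\le\rho_0\|D_j^{lK}\|_H+C\sum_{j<i\le m}\|D_i^{lK}\|_H+C(w_l\eta_{lK}+w_l^L).
$$
For $\Gamma>1$ define the norm $\sN(D)=\sum_{j=1}^m\Gamma^j\|D_j\|_H$, and put $\sN_l=\sN(D^{lK})$. Summing the last display with these weights gives
\begin{equation}\label{eq:contr}
\sN_{l+1}\le\Big(\rho_0+\frac C{\Gamma-1}+C_\Gamma w_0\Big)\sN_l+C_\Gamma w_l^L\le\rho_1\sN_l+Cw_l^L,
\end{equation}
once we choose $\Gamma$ large and then reduce $w_0$. Since $w_l^L\le\rho_1^{lL}+\Lambda^Lh^{L/2}$ and $L>1$, we obtain $\sN_l\le C(\rho_1^l+h^{L/2})$. This proves the bound on the moments, with $\rho=\rho_1^{1/K}$.

The covariance bound follows from $\bV=M_2-M_1\otimes M_1$. For $g\in\sG$, integrate \eqref{eq:dec} against $q^{(t)}$ and against the posterior. By \eqref{eq:mom}, the two integrals differ by at most $C(\eta_{t-1}+w_l^L)$, which completes the proof. \qed

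\subsection{Proof of Theorem \ref{th:fam}}

\paragraph{Part (a): regularity.}
Let $q$ be given by \eqref{eq:gc}, with $s=s(q)$ small. Condition (Q3) holds by construction. Since $\|I/n\|_*\le h\le s^2$, we have $\|G_j\|_*\le Cs^j$. For $\phi$ as in (Q1), integration by parts gives
\begin{equation}\label{eq:ibp}
\int\phi\,dq=\sum_{j<L}\frac1{j!}\Big\langle G_j,\int\nabla^j\phi\,d\gamma\Big\rangle .
\end{equation}
Now $\|\nabla^j\phi(\theta)\|\le|\theta|^{L-j}$, and its integral against $\gamma$ is at most $Cs^{L-j}$. This proves (Q1). Orthogonality of Hermite polynomials and $ns^2\ge1$ give
$$
\int(q/\gamma)^2d\gamma=\sum_{j<L}n^j\|G_j\|_F^2/j!\le C(ns^2)^L .
$$
For $s\le\delta/2$, a Chernoff bound gives $\gamma(|\theta|>\delta)\le2^{d/2}e^{-n\delta^2/16}$. By (A3), the $L^2(\gamma)$ norm of $\omega_k\bI(|\theta|>\delta)$ is then at most $Ce^{-cn}$. The Cauchy--Schwarz inequality proves (Q2).

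\paragraph{Part (a): uniqueness and convergence.}
Let $q$ and $q'$ be members of the family with scales at most a small $s$, and let $\eta$ be as in \eqref{eq:mom}. We claim that
\begin{equation}\label{eq:lip}
\|E_j(q)-E_j(q')\|_*\le Cs\eta .
\end{equation}
Join their first $m$ moments by a line segment, along which the scale stays at most $s$. Denote derivatives along the segment by a dot. Then $|\dot\kappa_1|\le\eta$ and $\|\dot G_i\|_*\le C\eta$. For $\phi$ and $\psi$ in \eqref{eq:dec}, differentiating \eqref{eq:ibp} gives
$$
\Big|\int\phi\,d\dot q\Big|\le C\eta\sum_{i<L}(s^{L-i}+s^is^{L-i-1})\le Cs\eta .
$$
Also $\|\dot q/\gamma\|_{L^2(\gamma)}\le Cn^{L/2}\eta$ and $\|\psi\|_{L^2(\gamma)}\le Ce^{-cn}$, so $|\int\psi\,d\dot q|\le Cs\eta$. This proves \eqref{eq:lip}.

Repeat Step 3 for the difference of two runs started in $\sS(w_0)$. By \eqref{eq:lip}, and since the term $s^L$ in \eqref{eq:mom} is now absent, \eqref{eq:contr} holds without its additive term. Thus the sweep map is a contraction of $\sS(w_0)$ in the norm $\sN$. Banach's theorem gives a unique fixed point and geometric convergence. By \eqref{eq:inv} the fixed point lies in $\sS(\Lambda\sqrt h)$, so it is local when $h$ is small.

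\paragraph{Part (b).}
A Gaussian vector satisfies $\bE|\theta|^a\le C_a(\bE|\theta|^2)^{a/2}$ in every dimension, and $\bE|\theta|^2=\|M_2\|_*\le s^2$. With (A3) this gives \eqref{eq:suff}, and (Q3) holds because $\kappa_3=0$. By \eqref{eq:inv}, a sweep maps the compact convex set $\sS(\Lambda\sqrt h)\cap\{M_2\succeq M_1M_1^T\}$ into itself. This map is continuous by (A3), the assumed continuity, and dominated convergence. Brouwer's theorem gives a fixed point.

\paragraph{Part (c).}
Choose continuous, compactly supported functions $b_\alpha$, indexed by the multi-indices with $|\alpha|<2m$, such that $\int z^{\alpha'}b_\alpha(z)\,dz=\bI(\alpha=\alpha')$ for $|\alpha'|<2m$. They exist because monomials are linearly independent on a ball.

Given $\kappa_1,\ldots,\kappa_m$ with $\kappa_2\succ0$, let $z=\kappa_2^{-1/2}(\theta_{-k}-\kappa_1)$ have density $\varphi+\sum_\alpha c_\alpha b_\alpha$, where $\varphi$ is the standard Gaussian density. Here $c_\alpha$ is the $\alpha$-th moment of $z$ computed from the given cumulants, with higher cumulants set to zero, minus the $\alpha$-th moment of $\varphi$. It is a polynomial without constant term in the standardized cumulants of orders $3,\ldots,m$. When these are small the density lies between $0$ and $2\varphi$. It is then regular, as in part (b), with $R$ depending only on $(\lambda,m)$.

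Consider the compact convex set
$$
\{M\in\sS(\Lambda\sqrt h):\sN(M-M(\pi))\le C_1h^m\},
$$
which contains $M(\pi)$ if $\Lambda$ is large. By Lemma~\ref{lem:post}, moments within $O(n^{-m})$ of the posterior moments have $\kappa_2\succeq cI/n$, and their standardized cumulants of orders $3,\ldots,m$ are $O(n^{-1/2})$. For large $n$, Step 3 therefore shows inductively that a sweep started in this set uses only regular probability densities. By \eqref{eq:inv} and \eqref{eq:contr}, the set is invariant for a large enough constant $C_1$. The sweep map is continuous by (A3), so Brouwer's theorem applies. \qed

\subsection{Proof of Theorem \ref{th:avg}}\label{sec:avgproof}

Let $L=2m$. The main task is to expand the sum $\sum_k(P_kg-g)$ with constants that do not depend on $K$. We do so by writing it as a single conditional expectation in dimension $2d$.

For $z\in\bR^d$, let $z^k\in\bR^d$ be its component in block $k$. For a function $F$ on $\bR^d$ define
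$$
SF(z,\theta)=\sum_k\{F(\theta+z^k)-F(\theta)\}
=\nabla F(\theta)^Tz+\sum_k\int_0^1(1-a)\nabla^2F(\theta+az^k)[z^k,z^k]\,da .
$$
Suppose that the derivatives of $F$ of orders $2,\ldots,i+2$ are bounded. An $i$-th derivative of the $k$-th integral, along unit directions with $z$-components $\zeta_1,\ldots,\zeta_i$, is then at most $C(|z^k|^2+\sum_l|\zeta_l^k|^2)$. The sum over $k$ is at most $C(1+|z|^2)$.

Strong convexity also gives
$$
S\wt f\ge\nabla\wt f(\theta)^Tz+|z|^2/(2\lambda)\ge|z|^2/(4\lambda)-C|\theta|^2 .
$$
Since $\wt f$ has bounded derivatives of orders $2,\ldots,L+3$, the function $\widehat f=S\wt f+C_2|\theta|^2$ satisfies (A1) and (A2) on $\bR^{2d}$ for a large constant $C_2$. The new value of $\lambda$ depends only on $(\lambda,m)$.

Under the density proportional to $e^{-n\widehat f}$, and given $\theta$, the vector $\theta+z^k$ has the law defining $\wt P_k$. For $g=\langle T,\theta^{\otimes j}\rangle$ as in Step 1, it follows that
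$$
\sum_k\{\wt P_k(\chi g)-\chi g\}=\bE\{S(\chi g)\,|\,\theta\}.
$$
A constant multiple of $S(\chi g)$ lies in the class $\sG$ for $\widehat f$, and near the origin it is a homogeneous polynomial of degree $j$. For fixed $\theta$, the quadratic part of $\widehat f$ is minimized at $z^k=A_k\theta-\theta$.

Apply Lemmas~\ref{lem:loc} and~\ref{lem:taylor} to $\widehat f$ with the two blocks $(z,\theta)$, and Lemma~\ref{lem:loc} to each $P_k$. Away from the origin, use that the last display is bounded by $CK$. We obtain $\sum_k(P_kg-g)=u+\psi$, where $u$ satisfies the bounds of Lemma~\ref{lem:taylor} with $T\circ A_k$ replaced by $\sum_k(T\circ A_k-T)$, and
$$
|\psi|\le CK\{e^{-cn}+(1+|\theta|)^{\lambda+m}\bI(|\theta|>\delta')\}
$$
for a constant $\delta'>0$. Since $K\le n$, the norms of $\psi$ in $L^1(\pi)$ and $L^2(\gamma)$ are at most $Ce^{-cn}$ when the scale is small.

Put $\bar A_j=K^{-1}\sum_kA_k^{\otimes j}$. By duality, one averaged update takes the form
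$$
M_j(r)=\bar A_jM_j(q)+\frac1K\Big\{\sum_{i<L}B'_{ji}M_i(q)+E'_j(q)\Big\},
$$
where $\|B'_{ji}\|\le Ch^{(j-i)_+/2}$ and $\|B'_{jj}\|\le C\sqrt h$. By the proof of Theorem~\ref{th:fam}(a), $E_j'$ is $O(s^L)$ and satisfies \eqref{eq:lip}. The same identity holds for $q=r=\pi$, with $E'_j=O(h^m)$.

Next,
$$
\sum_k(|v|_H^2-|A_kv|_H^2)=\sum_k(Hv)_k^TH_{kk}^{-1}(Hv)_k\ge\lambda^{-2}|v|_H^2 .
$$
Thus $K^{-1}\sum_k|A_kv|_H\le(1-c_0/K)|v|_H$, with $c_0=1/(2\lambda^2)$. Each $A_k$ is nonexpansive in $|\cdot|_H$, so checking on rank-one tensors gives $\|\bar A_jM\|_H\le(1-c_0/K)\|M\|_H$.

Both the contraction and all perturbations now carry the factor $1/K$. As in Step 2, an update started in $\sS(w)$ ends with
$$
\|M_j\|_H\le w^j\big[1-K^{-1}\{c_0-C(\sqrt h/w+w)\}\big].
$$
So $\sS(w)$ is invariant for $\Lambda\sqrt h\le w\le w_0$, with $\Lambda$ and $w_0$ free of $K$. As in Step 3, an update multiplies the $\sN$-distance between two points of $\sS(w_0)$ by at most
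$$
1-K^{-1}\{c_0-C/(\Gamma-1)-C_\Gamma w_0\}\le1-c_0/(2K).
$$
The iterates therefore converge at this rate to a unique fixed point $M^\star$, which lies in $\sS(\Lambda\sqrt h)$. Comparing $M^\star$ with the posterior in the same way, and using \eqref{eq:mom}, gives
$$
\sN(M^\star-M(\pi))\le\{1-c_0/(2K)\}\,\sN(M^\star-M(\pi))+Ch^m/K .
$$
Hence $\sN(M^\star-M(\pi))\le Ch^m$, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{th:low}}

\paragraph{Choice of tensor.}
We use the classical random sign argument \citep[see][]{Kahane}. Give a tensor of order $m+1$ independent random signs as entries. Its value on fixed unit vectors exceeds $x$ in modulus with probability at most $2e^{-x^2/2}$. The unit sphere of $\bR^p$ has a net of mesh $1/(2m+2)$ with at most $(4m+5)^p$ points, and the norm of the tensor is at most twice its maximum over tuples from this net. A union bound shows that some choice of signs has norm at most $C\sqrt p$. Rescaling gives $T$ with
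$$
\|T\|=1,\qquad \xi:=\|T\|_F^2\,n^{-m}\ge ch^m .
$$

\paragraph{The assumptions.}
Condition (A1) follows from $\|T\|=1$. From \eqref{eq:model} we have $|\theta|^2\le C(f+f^m)$ for $f=f^\pm$, which gives (A2). The law of $\theta_2$ given $\theta_1$ is Gaussian with mean $(v+\tau,v-\tau)$ and covariance $I/n$, so $\omega_2$ satisfies (A3).

For $\omega_1$, write $f=f_1(\theta_1)+\ell$, where $\ell\ge0$ comes from the last two terms of \eqref{eq:model}. Under the marginal law $\pi_1\propto e^{-nf_1}$, the variable $2nf_1$ is chi-squared with at most $d\le n$ degrees of freedom, so $\bE_{\pi_1}e^{nf_1/2}\le e^n$. By Jensen's inequality, the density of $\theta_1$ given $\theta_2$ relative to $\pi_1$ is at most $\exp(n\bE_{\pi_1}\ell)\le\exp\{Cn(1+|\theta_2|^2)\}$. Hence
$$
\pi(f_1>x\,|\,\theta_2)\le\exp\{Cn(1+|\theta_2|^2)-nx/2\}.
$$
Together with $|\theta_1|^2\le C(f_1+f_1^m)$, this proves (A3). The conditional moments are continuous by dominated convergence.

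\paragraph{Two identities.}
Whatever the law of $\theta_1$, drawing $\theta_2$ from its full conditional gives
\begin{equation}\label{eq:id}
\bE|y_1|^2-\bE|y_2|^2=4\bE(v^T\tau),\qquad
\operatorname{tr}\bV(y_1)-\operatorname{tr}\bV(y_2)=4\{\bE(v^T\tau)-\bE(v)^T\bE(\tau)\}.
\end{equation}
At a fixed point these identities hold with $q_2$ on the left and $q_1$ on the right. Under $\pi^\pm$ we have $\bE(v)=0$ and $\bE(v^T\tau)=\pm\bE|\tau|^2=\pm\xi$. Changing the sign of any one of the $m+1$ vectors $a_1,\ldots,a_m,v$ interchanges $\pi_1^+$ and $\pi_1^-$.

\paragraph{Part (a).}
Consider the expected tensor product of a nonempty proper subset of these $m+1$ vectors. Changing one sign inside the subset and one outside it preserves $\pi_1^+$, so this mixed moment is zero under $\pi^+$. By Theorem~\ref{th:main}, it has nuclear norm $O(h^m)$ under $q_1$.

Since $\kappa_{m+1}(q_1)=0$, the tensor $\bE_{q_1}(a_1\otimes\cdots\otimes a_m\otimes v)$ is a linear combination of products of at least two such mixed moments. Thus $\bE_{q_1}(v^T\tau)=O(h^{2m})$, and likewise $\bE_{q_1}(v)^T\bE_{q_1}(\tau)=O(h^{2m})$. Testing the covariance error against $\operatorname{diag}(I,-I)$ and using \eqref{eq:id} shows that its trace norm is at least $4\xi-Ch^{2m}\ge ch^m$.

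\paragraph{Part (b).}
Let $\eta$ be the maximum in the statement. If $s(q_1^+)>1$ or $s(q_1^-)>1$, then $\eta\ge1/2$ by Lemma~\ref{lem:post}, so suppose otherwise. A monomial of degree at most $m$ omits one of the $m+1$ vectors. Hence $\pi_1^+$ and $\pi_1^-$ have the same moments up to order $m$, and the Lipschitz condition gives
$$
|\bE_{q_1^+}(v^T\tau)-\bE_{q_1^-}(v^T\tau)|\le2R\eta .
$$
The first identity in \eqref{eq:id} gives $|\bE_{q_1^\pm}(v^T\tau)\mp\xi|\le\eta/4$. Therefore $2\xi\le(2R+1/2)\eta$. \qed

\subsection{Supporting lemmas}\label{sec:lemmas}

Throughout this section we assume (A1) and (A2).

\begin{Lemma}\label{lem:loc}
There are radii $0<\delta\le\varrho/2$, depending only on $\lambda$, and a smooth cutoff $\chi$, equal to one on $\{|\theta|\le\varrho\}$ and supported in $\{|\theta|<1/\lambda\}$, with $\|\nabla^j\chi\|\le C_j$. There is also $\wt f\in C^{L+1}(\bR^d)$, equal to $f$ on $\{|\theta|\le\varrho\}$, with $\nabla^2\wt f\succeq I/\lambda$ and $\|\nabla^j\wt f\|\le C$ for $2\le j\le L+1$. Let $\wt\pi\propto e^{-n\wt f}$, with conditional expectations $\wt P_k$. For $a=2m+\lambda$, each fixed $\epsilon\in(0,\delta]$, and all $g\in\sG$,
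\begin{gather}
\int_{|\theta|>\epsilon}(1+|\theta|)^ad\pi+\int(1+|\theta|)^ad|\pi-\wt\pi|\le Ce^{-cn},\label{eq:tail}\\
|P_kg-\wt P_k(\chi g)|\le C\{e^{-cn}+\omega_k\bI(|\theta_{-k}|>\delta)\}.\label{eq:ctail}
\end{gather}
The constants in \eqref{eq:tail}, and the required upper bound on $h$, may depend on $\epsilon$.
\end{Lemma}

\begin{proof}
Let $\chi=\chi_0(|\theta|^2/\varrho^2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Then $\|\nabla^j\chi\|\le C_j\varrho^{-j}$ in every dimension. For $\varrho\le1/(2\lambda)$ put
$$
\wt f=\tfrac12\theta^TH\theta+\chi\,(f-\tfrac12\theta^TH\theta).
$$
By Taylor's theorem, the Hessian of the last term is bounded by an absolute constant times $\lambda\varrho$. A small $\varrho$ therefore gives the stated properties. Any further derivative bounds on $f$ pass to $\wt f$ as well.

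Let $F$ be $f$ or $\wt f$, and write $\theta=(z,y)$ with $z\in\bR^p$ and $|y|\le\varrho/2$. On $\{|\theta|\le\varrho\}$ we have $F\le\lambda|\theta|^2/2$. Restricting to $|z|\le\varrho/2$ and applying Markov's inequality to the resulting Gaussian integral gives, for small $h$,
$$
\int e^{-nF}dz\ge\tfrac12e^{-n\lambda|y|^2/2}(c/n)^{p/2}.
$$
With $b=n/(4\lambda)$, we also have $e^{-nF}\le(1+|z|^2)^{-2b}$ everywhere, and
$$
\int(1+|z|^2)^{-b}dz=\Gamma(\tfrac12)^p\,\Gamma(b-p/2)/\Gamma(b)\le(C/n)^{p/2}.
$$
Thus, for $0<\epsilon\le1$,
$$
\frac{\int_{|z|>\epsilon}(1+|z|^2)^ae^{-nF}dz}{\int e^{-nF}dz}\le C^d\exp\{n\lambda|y|^2/2-b\log(1+\epsilon^2)\}.
$$
Taking $z=\theta$ bounds the tails of both $\pi$ and $\wt\pi$. The two laws coincide after conditioning on $|\theta|\le\epsilon$, which proves \eqref{eq:tail}.

Now choose $\delta\le\varrho/2$ with $4\lambda^2\delta^2\le\log(1+\varrho^2/4)$, and take $z=\theta_k$ and $\epsilon=\varrho/2$. For $|\theta_{-k}|\le\delta$ the ratio is at most $Ce^{-cn}$. The two conditional laws coincide after conditioning on $|\theta_k|\le\varrho/2$, where $\chi=1$. This proves \eqref{eq:ctail} for such $\theta_{-k}$. Elsewhere, use $|P_kg|\le\omega_k$ and $|\chi g|\le1$.
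\end{proof}

The next lemma applies synchronous coupling, as in \citet{MG}, to a parameter in the drift.

\begin{Lemma}\label{lem:flow}
Let $U(z,y)$ be of class $C^{L+1}$, with $z\in\bR^p$ and $p\le d$. Suppose that $U_{zz}\succeq I/\lambda$, that $\|\nabla^jU\|\le C$ for $2\le j\le L+1$, and that $\nabla_zU(0,0)=0$. Using one Brownian motion for all $y$, let
$$
dZ_t(y)=-\nabla_zU(Z_t(y),y)\,dt+\sqrt{2/n}\,dW_t,\qquad Z_0(y)=0 .
$$
\begin{itemize}
\item[(i)] The law of $Z_t(y)$ converges in $2$-Wasserstein distance to the density proportional to $e^{-nU(\cdot,y)}$.
\item[(ii)] $\|\nabla_y^jZ_t(y)\|\le C$ for $1\le j\le L$, on every path and for all $t$ and $y$.
\item[(iii)] $\bE|Z_t(0)|^j\le C_jh^{j/2}$ for all $j\ge1$ and all $t$.
\item[(iv)] $\limsup_{t\to\infty}\bE\|\nabla_yZ_t(0)-B\|\le C\sqrt h$, where $B=-U_{zz}^{-1}U_{zy}$ at $(0,0)$.
\end{itemize}
\end{Lemma}

\begin{proof}
The density in (i) is invariant for this Langevin diffusion. Two solutions driven by the same noise approach each other at rate $e^{-t/\lambda}$. Taking one of them stationary proves (i).

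The noise is additive, so on each path the equation is an ordinary differential equation with $C^L$ dependence on $y$. For unit vectors $v_1,\ldots,v_j$, the derivative $J=\nabla_y^jZ_t[v_1,\ldots,v_j]$ solves $dJ/dt=-U_{zz}J-F_t$ with $J_0=0$. By the chain rule, $F_t$ is a sum of a bounded number of derivatives of $\nabla_zU$, applied to the $v_i$ and to derivatives of $Z_t$ of lower order. Since $|J|\le\lambda\sup_t|F_t|$, induction on $j$ proves (ii).

For $Z_t=Z_t(0)$, It\^o's formula gives
$$
\frac d{dt}\bE|Z_t|^{2i}\le-\frac{2i}\lambda\bE|Z_t|^{2i}+\frac{2i(p+2i-2)}n\bE|Z_t|^{2i-2}.
$$
Induction on $i$ and Jensen's inequality prove (iii).

Finally, $Y=\nabla_yZ_t(0)-B$ solves $dY/dt=-U_{zz}Y-(U_{zz}B+U_{zy})$, with the derivatives of $U$ evaluated at $(Z_t,0)$. The bracket vanishes when $Z_t=0$, so its norm is at most $C|Z_t|$. Hence
$$
\|Y_t\|\le e^{-t/\lambda}\|B\|+C\int_0^te^{-(t-x)/\lambda}|Z_x|\,dx,
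$$
and (iii) gives (iv).
\end{proof}

We pass to the limit $t\to\infty$ using the following consequence of the Arzel\`a--Ascoli theorem. Suppose that $u_t\to u$ pointwise, $u\in C^L$, and $\|\nabla^iu_t\|\le C$ for $1\le i\le L$. Then $\nabla^iu_t\to\nabla^iu$ pointwise for $i<L$, and $\|\nabla^iu\|\le C$ for $1\le i\le L$. In both applications below, $u\in C^L$ by differentiation under the integral sign.

\begin{Lemma}\label{lem:taylor}
For $g\in\sG$, the function $u=\wt P_k(\chi g)$ satisfies $\|\nabla^iu\|\le C$ on $\bR^d$ for $0\le i\le L$. Suppose also that $g=\langle T,\theta^{\otimes j}\rangle$ near the origin, with $T$ symmetric and $1\le j\le m$. Then
$$
\|\nabla^iu(0)\|\le Ch^{(j-i)/2}\quad(0\le i<j),\qquad\|\nabla^ju(0)/j!-T\circ A_k\|\le C\sqrt h,
$$
where $(T\circ A_k)[v_1,\ldots,v_j]=T[A_kv_1,\ldots,A_kv_j]$.
\end{Lemma}

\begin{proof}
Apply Lemma~\ref{lem:flow} with $U=\wt f$, $z=\theta_k$ and $y=\theta_{-k}$. Put $\Phi_t(\theta)=(Z_t(\theta_{-k}),\theta_{-k})$ and $\bar g=\chi g$. By (i), $u_t=\bE(\bar g\circ\Phi_t)$ converges pointwise to $u$. By (ii) and the chain rule, its derivatives up to order $L$ are bounded. This proves the first claim.

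For the other claims, Taylor's theorem and $j+1\le L$ give $\|\nabla^l\bar g(\theta)\|\le C|\theta|^{j-l}$ for $l<j$, and $\|\nabla^j\bar g(\theta)-j!\,T\|\le C|\theta|$. By the chain rule and (ii), $\nabla^i(\bar g\circ\Phi_t)(0)$ equals $\nabla^i\bar g(\Phi_t(0))\circ\nabla\Phi_t(0)$ plus terms bounded by $C\sum_{l<i}\|\nabla^l\bar g(\Phi_t(0))\|$. Now $|\Phi_t(0)|=|Z_t(0)|$, and $\limsup_t\bE\|\nabla\Phi_t(0)-A_k\|\le C\sqrt h$ by (iv). Taking expectations and using (iii) gives both bounds.
\end{proof}

\begin{Lemma}\label{lem:post}
We have $\int|\theta|^jd\pi\le Ch^{j/2}$ for $1\le j\le L$, $\|\kappa_j(\pi)\|_*\le Ch^{j-1}$ for $2\le j\le L$, and $\bV_\pi(\theta)\succeq cI/n$. The marginal posterior of each $\theta_{-k}$ is regular with constant $C$ and has scale at most $C\sqrt h$.
\end{Lemma}

\begin{proof}
Apply Lemma~\ref{lem:flow} with $U(z,y)=\wt f(z)-y^Tz$. Parts (i) and (iii) give the moment bound for $\wt\pi$. The mean $\mu(y)=\lim_t\bE Z_t(y)$ of the tilted law satisfies $\nabla^{j-1}\mu(0)=n^{j-1}\kappa_j(\wt\pi)$. Part (ii) therefore gives $\|\kappa_j(\wt\pi)\|\le Cn^{1-j}$, and so $\|\kappa_j(\wt\pi)\|_*\le Ch^{j-1}$. The Cram\'er--Rao inequality gives $\bV_{\wt\pi}(\theta)\succeq(n\bE_{\wt\pi}\nabla^2\wt f)^{-1}\succeq cI/n$.

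By \eqref{eq:tail}, the moments of $\pi$ and $\wt\pi$ up to order $L$ differ by $O(e^{-cn})$ in nuclear norm. The same then holds for their cumulants, so all three bounds pass to $\pi$.

For the marginals, (Q1) follows from the moment bound. Condition (Q2) follows from $n^{-1}\le h$, the tower property and \eqref{eq:tail}. Condition (Q3) holds because $j>m$ implies $h^{j-1}\le h^m\le h^{L/2}$.
\end{proof}

\end{document}
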